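# An All-or-Nothing Law for Communication When Distributed Sites Learn Rules from a Shared Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sites of a distributed stream mining system observe private local states, choose local algorithms, and receive one common utility. They would like to learn the best combination of local rules while exchanging summaries in place of raw observations. We determine, up to logarithmic factors, what any such exchange can achieve in the worst case. We assume fixed numbers of sites and algorithms, and joint states drawn independently in each time interval. Let each of $n$ sites have $H$ rules and $d$-bit states, with $H$ large and $d\ge\log_2H$, and let the accuracy be $\varepsilon\le c/\log H$. Then $\widetilde\Theta(H^{n-1}/\varepsilon^2)$ intervals are necessary and sufficient for every communication budget from zero up to a threshold of $\widetilde\Theta(\min\{d,H\}/\varepsilon^2)$ bits. A budget larger by a factor $O(\log^2H)$ allows the observations to be pooled, and the time falls to $O(\log H/\varepsilon^2)$. We also assign an index $\Gamma$ to every collection of rule sets and local state distributions. If $\Gamma$ exceeds a constant and $\varepsilon\to0$, the learning time is $\Gamma^2/\varepsilon^2$ for all budgets between a sufficiently large multiple of $\log(1/\varepsilon)$ and $o(\varepsilon^{-2})$, up to logarithms of the numbers of rules and states.

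## 1. Introduction

A network of classifiers is often spread over sites that cooperate on one task but do not disclose their data. Foo and van der Schaar [1] proposed to reconfigure such a network with *rules*, which select an algorithm according to the current state. To keep the sites autonomous, they decomposed a rule into local rules, each reading a local state, and let the sites exchange a few scalars from which the overall utility can be estimated. They observed that local learning can then settle on a suboptimal equilibrium.

This raises a question about the architecture, whichever learning method is run on it. Can summaries replace the observations when the goal is the *globally* best decomposed rule? Multiagent reinforcement learning faces the same question when choosing between centralized and decentralized training [2]. One might expect a gradual tradeoff, in which sketches, gradients, or compressed states recover much of the benefit of pooled data at a small fraction of the cost.

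We show that in the worst case there is no such tradeoff outside a narrow window of budgets. We also identify the property of a rule set that makes it learnable from summaries. Throughout, joint states are independent across intervals, messages are sent between intervals, and constants depend on the numbers of sites and algorithms. The main results are as follows.

*(i) The Tradeoff.* Let each site have at most $H$ rules on $d$-bit states, with $H$ large, $d\ge\log_2H$, and $\varepsilon\le c/\log H$. With no messages, $O(H^{n-1}\log H/\varepsilon^2)$ intervals suffice. In the worst case, arbitrary interactive messages totaling $c\min\{d/\log H,H\}/\varepsilon^2$ bits save at most a factor $O(\log H)$. With $C\min\{d,H\}\log H/\varepsilon^2$ bits, the factor $H^{n-1}$ disappears (Theorem 1).

*(ii) Arbitrary Rule Sets.* Many rule sets are much easier than the worst case. We define an index $\Gamma$ from convex programs that each involve a single site. When $\Gamma$ exceeds a constant and $\varepsilon$ is small, it determines the learning time from summaries, up to logarithms of the numbers of rules and states (Theorem 2).

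*(iii) A Converse Method.* Both lower bounds follow from one inequality for interactive protocols (Proposition 2). It allows the sites' own choices to steer the correlations among their data, and it does not charge for the utility, through which the sites can also signal.

Section 2 reviews related work and Section 3 gives the model. Section 4 establishes the tradeoff, and Section 5 treats arbitrary rule sets. Examples follow in Section 6 and conclusions in Section 7. The converse inequality is proved in the appendix.

## 2. Review of Existing Works

*2.1. Learning from a Shared Utility.* The underlying decision problem is a static team in the sense of Radner [3]. Xu et al. [4] and Chang et al. [5] study how agents can learn a joint action from a global reward without messages. Kao et al. [6] obtain near-optimal bandit regret when one agent observes the action of another. Extensions to contextual bandits [7] and Markov decision processes [8] assume that the context or state is seen by all agents. Xiong and Singh [9] reduce the number of communication rounds needed to reach an equilibrium. Treating each joint rule as a bandit arm solves our problem in about $H^n/\varepsilon^2$ intervals. These works do not determine how many bits about private states are needed to speed up global optimization.

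Signaling through rewards is familiar from multiplayer bandits [10], and we use that idea in Section 4.2. Our estimators resemble the factorization mechanisms of Edmonds et al. [11], who characterize noninteractive locally private estimation by a factorization norm. The function $g_i$ of Section 5 is a $K$-functional, and its dyadic decomposition is a standard device of interpolation theory [12].

*2.2. Correlation Testing versus Rule Learning.* The closest lower bounds concern two parties holding weakly correlated samples. Chakrabarti and Regev [13] and Hadar et al. [14] show that detecting a correlation $\delta$ takes $\Omega(\delta^{-2})$ bits. Sahasranand and Tyagi [15] study the dependence on dimension, and Auddy et al. [16] treat regression on vertically partitioned data under privacy constraints.

In those problems the parties cannot influence the law of the samples. Here there are $n$ parties, each changes the joint law through choices based on its private history, and all see a fresh utility in every interval. The utilities may carry far more bits than the message budget, so they cannot be counted as messages.

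We borrow three ideas. The comparison of opposite correlations comes from [13]. The sub-Gaussian bound on the information in a message is used in distributed estimation [17]. The preservation of hypercontractivity under adaptive use of correlated devices appears in [18]. They are combined through the auxiliary law (A.3), under which no site's own history is disturbed even after conditioning on all messages.

## 3. Background on Decomposed Rules

*3.1. States, Algorithms, and Rules.* There are $n\ge2$ sites, each with algorithm set $\mathcal A=\{1,\dots,K\}$, $K\ge2$. The letters $c$ and $C$ denote small and large positive constants that depend only on $n$ and $K$.

Site $i$ has a finite state set $\mathcal S_i$. A *local map* is a function $\mathcal S_i\to\mathcal A$. The site has a prescribed set $\mathcal R_i$ of local maps, called its *rules*, and $\mathcal R=\mathcal R_1\times\dots\times\mathcal R_n$. The rule sets are known to all sites.

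An *environment* consists of a law for the joint state $s=(s_1,\dots,s_n)$ and a conditional law for the utility $Q\in[-1,1]$ given $s$ and the chosen algorithms $a=(a_1,\dots,a_n)$. Denote the conditional mean by $f(s,a)$. Local states may be arbitrarily dependent, so a shared state component as in [1] is allowed. For a tuple $x$ of local maps, put

$$V(x)=E f\big(s,x_1(s_1),\dots,x_n(s_n)\big),\qquad V^*=\max_{R\in\mathcal R}V(R).\tag{1}$$

*3.2. Learning Protocols.* In interval $t=1,\dots,T$, a fresh independent joint state is drawn. Site $i$ observes $s_{i,t}$ and chooses $a_{i,t}$. All sites then observe $Q_t$, after which they may write bits on a common board.

The *public information* consists of shared random coins, the utilities so far, and the board. As usual, it determines who writes next and when the writing stops. A site's algorithms and written bits may also depend on its own states so far. Private coins can be included among the shared ones.

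**Definition 1.** A protocol has *budget* $B$ if at most $B$ bits are written in any run. At the end, each site outputs a local map $x_i$, which need not belong to $\mathcal R_i$. The protocol is *$\varepsilon$-accurate* on a set of environments if $V(x)\ge V^*-\varepsilon$ with probability at least $3/4$ in each of them.

We always take $0<\varepsilon\le1/2$.

*3.3. Standard Estimates.* Write $\mu(\phi)=\sum_s\mu(s)\phi(s)$, and let $\mathrm{KL}$ denote relative entropy.

*(i) Median of means* [19]. Suppose $m$ random variables have second moments at most $\sigma^2$. Then $C(1+\sigma^2/\eta^2)\log(2m/\beta)$ independent joint draws estimate all their means within $\eta$, with probability at least $1-\beta$.

*(ii) Change of measure* [20]. If $|\phi|\le1$, Pinsker's inequality gives $(\nu(\phi)-\mu(\phi))^2\le2\,\mathrm{KL}(\nu\|\mu)$. If $\mu\{|\phi|>y\}\le2e^{-y^2/(2\sigma^2)}$ for all $y>0$, then

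$$(\nu(\phi)-\mu(\phi))^2\le C\sigma^2\,\mathrm{KL}(\nu\|\mu).\tag{2}$$

## 4. The Tradeoff between Learning Time and Communication

*4.1. Evaluating Many Rules at Once.* For site $i$, consider matrices $X(R;s,a)$ with rows $R\in\mathcal R_i$ and columns $(s,a)\in\mathcal S_i\times\mathcal A$. The *rule matrix* is $\mathbf R_i(R;s,a)=1\{R(s)=a\}$.

**Definition 2.** The *factorization norm* $\gamma(X)$ is the minimum of $\max_R\|\alpha_R\|\cdot\max_{s,a}\|\beta_{s,a}\|$ over Euclidean factorizations $X(R;s,a)=\langle\alpha_R,\beta_{s,a}\rangle$.

This is the norm usually written $\gamma_2$. It dominates every entry. Taking either factor to be an identity matrix gives

$$1\le\gamma(\mathbf R_i)^2\le\min\{|\mathcal R_i|,|\mathcal S_i|\}.\tag{3}$$

Define

$$X^\circ(R;s,a)=X(R;s,a)-\frac1K\sum_{a'}X(R;s,a')+\frac1K,$$

so that $\mathbf R_i^\circ=\mathbf R_i$. We say that a randomized choice of $a_i$, together with random weights $(w_R)_{R\in\mathcal R_i}$, *represents* a matrix $Z$ if

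$$E[w_R1\{a_i=a\}\mid s]=Z(R;s_i,a)\quad\text{for all }R,s,a.$$

**Lemma 1.** *For any matrix $X$, site $i$ can do either of the following.*

*(a) Represent $X$ with weights known to site $i$ that satisfy $E[w_R^2\mid s]=K\sum_aX(R;s_i,a)^2$.*

*(b) Represent $X^\circ$ with weights that depend only on the shared coins and satisfy $E[w_R^2\mid s]\le1+2\pi K^2\gamma(X)^2$.*

*Proof.* For (a), choose $a_i$ uniformly using the shared coins and set $w_R=KX(R;s_i,a_i)$.

For (b), take a factorization with $\|\alpha_R\|\le\gamma(X)$ and $\|\beta_{s,a}\|=1$, adding a coordinate if necessary. Let $G$ be a shared standard Gaussian vector. Put $y(s,a)=\operatorname{sign}\langle G,\beta_{s,a}\rangle$, and let $\bar y(s)$ be its average over $a$. Use

$$\Pr\{a_i=a\mid G,s\}=\frac1K+\frac{y(s_i,a)-\bar y(s_i)}{2K},\qquad w_R=1+K\sqrt{2\pi}\,\langle G,\alpha_R\rangle.$$

The claims follow from $Ey=0$ and $E[\langle G,\alpha_R\rangle y(s,a)]=\sqrt{2/\pi}\,X(R;s,a)$. □

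If the sites represent $Z_1,\dots,Z_n$ using independent coins, then for every joint rule $R$,

$$E\Big[Q\prod_iw_{i,R_i}\Big]=E\sum_af(s,a)\prod_iZ_i(R_i;s_i,a_i)=:V[Z_1,\dots,Z_n](R).\tag{4}$$

The second moment of this statistic is at most $E\prod_iE[w_{i,R_i}^2\mid s]$. When $Z_i=\mathbf R_i$ for all $i$, the mean is $V(R)$.

*4.2. A Protocol with Silent Sites.* Let sites $1,\dots,p$ write nothing, where $p\ge1$. Each site $j>p$ *publishes*: after every interval it writes its state or the list $(R(s_j))_{R\in\mathcal R_j}$, whichever encoding is shorter.

Sites $2,\dots,p$ represent their rule matrices by Lemma 1(b), and the publishing sites do so by Lemma 1(a). For each $y=(R_2,\dots,R_n)$, the product $W_y=\prod_{j\ge2}w_{j,R_j}$ is then public. Site 1 can therefore evaluate every joint rule. In Algorithm 1 it announces its choice through the utility. If it has too little influence to be heard, a fixed default rule $R_0\in\mathcal R_1$ is good enough.

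> **Algorithm 1.** Put $\eta=\varepsilon/6$. Each of steps (1)–(3) uses fresh intervals and estimates its means within $\eta$.
>
> (1) *Evaluate all joint rules.* Site 1 represents $\mathbf R_1$ by Lemma 1(a), estimates $V$ by (4), and privately selects a maximizer $\widehat R=(\widehat R_1,\widehat y)$ of its estimates.
>
> (2) *Prepare a default.* Site 1 plays $R_0$. All sites estimate $V(R_0,y)$ from $QW_y$ and select a common maximizer $y_0$.
>
> (3) *Signal.* In each interval the shared coins assign an independent uniform sign $\xi_R$ to every joint rule. Site 1 plays $\widehat R_1$ if $\xi_{\widehat R}=1$, and $R_0$ otherwise. For each $R=(R_1,y)$, all sites estimate the mean of $2\xi_RQW_y$.
>
> (4) *Decide.* Output a joint rule whose estimate in step (3) exceeds $\eta$. If there is none, output $(R_0,y_0)$.

**Proposition 1.** *Algorithm 1 is $\varepsilon$-accurate on all environments with*

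$$T\le\frac{C\log(2|\mathcal R|)}{\varepsilon^2}\prod_{j=2}^p\gamma(\mathbf R_j)^2.\tag{5}$$

*Proof.* Every statistic has second moment at most $C\prod_{j=2}^p\gamma(\mathbf R_j)^2$. Hence, with this many intervals, all estimates are within $\eta$ with probability at least $0.9$. Assume that they are. Then $V(\widehat R)\ge V^*-2\eta$.

In step (3), the mean is zero for $R\ne\widehat R$ and is $V(\widehat R)-V(R_0,\widehat y)$ for $R=\widehat R$. An estimate exceeding $\eta$ must therefore belong to $\widehat R$. If there is none, then $V(R_0,\widehat y)\ge V(\widehat R)-2\eta$, and so

$$V(R_0,y_0)\ge V(R_0,\widehat y)-2\eta\ge V^*-6\eta.\qquad\square$$

*4.3. A Converse for Interactive Protocols.* The hard environments reward the sites for jointly matching hidden functions. For $u:\mathcal S_i\times\mathcal A\to\mathbb R$ and a local map $x$, write $u^x(s)=u(s,x(s))$.

**Proposition 2.** *Let $\mu_i$ be a law on $\mathcal S_i$, and let $u_i:\mathcal S_i\times\mathcal A\to[-1,1]$ be independent random functions. Let $\rho\in(0,1]$ and $v,\zeta>0$. Suppose that for every $i$, every local map $x$, and every law $\nu$ on $\mathcal S_i$,*

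$$E\big[\mu_i(u_i^x)^2\big]\le\rho,\qquad \mu_i\big((u_i^x)^2\big)\le v\ \text{ a.s.},\qquad E\big[(\nu(u_i^x)-\mu_i(u_i^x))^2\big]\le\zeta\,\mathrm{KL}(\nu\|\mu_i).\tag{6}$$

*Draw the $u_i$ once, unknown to the sites. Let the local states be independent with laws $\mu_i$, and let $Q\in\{-1,1\}$ have mean $\delta\prod_iu_i(s_i,a_i)$. If*

$$0<\delta\le\frac{c}{\log(e/\rho)},\qquad\delta^2v\rho^{n-1}T\le c,\qquad\delta^2\zeta B\le c,\tag{7}$$

*then every protocol with $T$ intervals and budget $B$ outputs $x$ with $V(x)\le10\delta\rho^{n/2}$, with probability at least $0.9$ over the $u_i$ and the run.*

The proof is given in the appendix. In (6), $\rho$ measures how well a site can match its hidden function by guessing, and $v$ measures the signal in its own observation. The quantity $\zeta$ measures how much of one written bit can bear on a function that the writer has not identified. Time and bits enter (7) separately, which is the source of the all-or-nothing behavior.

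*4.4. The All-or-Nothing Law.* Let $T_{H,d}(\varepsilon,B)$ be the smallest $T$ with the following property: whenever $|\mathcal R_i|\le H$ and $|\mathcal S_i|\le2^d$ for all $i$, some protocol with $T$ intervals and budget $B$ is $\varepsilon$-accurate on all environments.

**Theorem 1.** *Let $H\ge C$, $d\ge\log_2H$, and $\varepsilon\le c/\log H$. Then*

*(a) $T_{H,d}(\varepsilon,0)\le CH^{n-1}\log H/\varepsilon^2$;*

*(b) $T_{H,d}(\varepsilon,B)\ge cH^{n-1}/\varepsilon^2$ whenever $B\le c\min\{d/\log H,\,H\}/\varepsilon^2$;*

*(c) $T_{H,d}(\varepsilon,B)\le C\log H/\varepsilon^2$ whenever $B\ge C\min\{d,H\}\log H/\varepsilon^2$.*

*Proof.* Part (a) follows from (3) and Proposition 1 with $p=n$. Part (c) follows with $p=1$, since publishing takes at most $C\min\{d,H\}$ bits per interval.

For (b), let $h$ be the largest power of two not exceeding $H/2$. Let $k$ be the largest power of two not exceeding $\min\{d/\log_2H,h\}$, and write $h/k=2^\ell$.

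A local state consists of $k$ independent uniform blocks $(\sigma_j,y_j)\in\{-1,1\}\times\mathbb F_2^\ell$. It has $k(\ell+1)\le k\log_2H\le d$ bits. For each of the $h$ indices $\theta=(j,z)$, with $j\le k$ and $z\in\mathbb F_2^\ell$, put

$$\chi_\theta(s)=\sigma_j(-1)^{z\cdot y_j}.$$

These functions are orthonormal and have mean zero. Rule $R_\theta$ selects algorithm 1 where $\chi_\theta=1$, and algorithm 2 elsewhere.

Let $\psi(1)=1$, $\psi(2)=-1$, and $\psi(a)=0$ otherwise. Put $u_\theta(s,a)=\psi(a)\chi_\theta(s)$, and give each site an independent uniform index $\theta$. By Bessel's inequality, the first condition in (6) holds with $\rho=1/h$. The second holds with $v=1$.

For the third, fix a local map $x$ and a unit vector $w\in\mathbb R^h$. The sum $\sum_\theta w_\theta\chi_\theta$ consists of $k$ independent centered block terms. The term for block $j$ is bounded by $\sqrt{h/k}$ times the Euclidean norm of the corresponding part of $w$. Since $|\sum_\theta w_\theta u_\theta^x|\le|\sum_\theta w_\theta\chi_\theta|$, Hoeffding's inequality shows that (2) applies to $\sum_\theta w_\theta u_\theta^x$ with $\sigma^2=h/k$. Maximizing over $w$ gives

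$$\sum_\theta\big(\nu(u_\theta^x)-\mu_i(u_\theta^x)\big)^2\le C\,\frac hk\,\mathrm{KL}(\nu\|\mu_i).\tag{8}$$

Dividing by $h$, we may take $\zeta=C/k$.

Set $\delta=2\varepsilon$. The joint rule matching the hidden indices has value $2\varepsilon$. We have $h>H/4$ and $k\ge\frac14\min\{d/\log_2H,H\}$. Thus (7) holds if $T\le cH^{n-1}/\varepsilon^2$ and $B$ is as in (b). Proposition 2 then gives $V(x)\le20\varepsilon h^{-n/2}<\varepsilon$ with probability at least $0.9$. For some choice of the hidden indices, the protocol is therefore not $\varepsilon$-accurate. □

The budgets in (b) and (c) differ by a factor $O(\log^2H)$, while the learning times differ by a factor of order at least $H^{n-1}/\log H$. Nor can generous sites compensate for reticent ones.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $p\ge2$ specified sites are together limited to the budget in (b), while the others may write without limit. The worst-case learning time lies between $cH^{p-1}/\varepsilon^2$ and $CH^{p-1}\log H/\varepsilon^2$.*

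*Proof.* The upper bound is Proposition 1. For the lower bound, give each unrestricted site a single state and no effect on the utility. Its messages are functions of public information and can be deleted. Apply Theorem 1(b) to the remaining $p$ sites. □

## 5. Extension to Arbitrary Rule Sets

*5.1. An Index of Decentralization.* We now fix the rule sets and the local state distributions $\mu_i$, each of full support. The joint law with these marginals and the utility remain unknown. Put $M=\max_i|\mathcal S_i|$ and

$$\|Y\|_{\mu_i}=\max_R\Big(\sum_{s,a}\mu_i(s)Y(R;s,a)^2\Big)^{1/2}.$$

The two parts of Lemma 1 have costs $\|\cdot\|_{\mu_i}$ and $\gamma(\cdot)$. Unless states are published, only one site at a time can use part (a), but different sites can use it for different components of their rules. The following index balances these choices.

**Definition 3.** For $\lambda\ge1$, let

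$$g_i(\lambda)=\min_{X+Y=\mathbf R_i}\big\{\gamma(X)+\lambda\|Y\|_{\mu_i}\big\},\qquad\Gamma=\sup_{\lambda\ge1}\frac1\lambda\prod_{i=1}^ng_i(\lambda).\tag{9}$$

Each $g_i$ is nondecreasing. From (3), $\|\mathbf R_i\|_{\mu_i}=1$, and $\|X\|_{\mu_i}\le\sqrt K\gamma(X)$, we obtain

$$K^{-1/2}\le g_i(\lambda)\le\min\{\lambda,\gamma(\mathbf R_i)\}\le\sqrt M,\qquad K^{-n/2}\le\Gamma\le M^{n/2}.\tag{10}$$

The dual of the program in (9) supplies hidden functions for Proposition 2.

**Lemma 2.** *For each $i$ and $\lambda\ge1$ there is a finitely supported random pair $(R,\widehat u)$, with $R\in\mathcal R_i$ and $\widehat u:\mathcal S_i\times\mathcal A\to\mathbb R$, such that for every local map $x$,*

$$\mu_i(\widehat u^R)\ge g_i(\lambda)/6,\qquad\mu_i\big((\widehat u^x)^2\big)\le\lambda^2,\qquad E\big[\mu_i(\widehat u^x)^2\big]\le2.\tag{11}$$

*Proof.* The minimum in (9) is an infimal convolution of two norms, so its dual unit ball is the intersection of their dual unit balls. Hence there is a matrix $U$, with rows $U_R$, such that

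$$\langle U,\mathbf R_i\rangle=g_i(\lambda),\qquad\langle U,X\rangle\le\gamma(X)\ \text{ for all }X,\qquad\sum_R\|U_R\|_*\le\lambda,$$

where $\|U_R\|_*^2=\sum_{s,a}U(R;s,a)^2/\mu_i(s)$.

Identify a local map $x$ with its indicator vector on $\mathcal S_i\times\mathcal A$. For a distribution $q$ on local maps, put $\sigma_R=(E_q\langle U_R,x\rangle^2)^{1/2}$. Let $X$ have rows $E_q[\langle U_R,x\rangle x]/\sigma_R$, with a zero row when $\sigma_R=0$. This is a factorization through $L^2(q)$ that shows $\gamma(X)\le1$. Consequently $\sum_R\sigma_R=\langle U,X\rangle\le1$.

Choose $q$ to maximize $\sum_R\sigma_R$. The square root has infinite slope at zero, so $\sigma_R=0$ only if $\langle U_R,x\rangle=0$ for all $x$. Discard those rows. Differentiating toward the point mass at any $x$ gives

$$\sum_R\frac{\langle U_R,x\rangle^2}{\sigma_R}\le\sum_R\sigma_R\le1.\tag{12}$$

Now keep only the rows with $a_R:=\langle U_R,R\rangle>0$, and let $A=\sum_Ra_R\ge g_i(\lambda)$. Assign them weights

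$$\pi_R=\sigma_R+\frac{\|U_R\|_*}{\lambda}+\frac{a_R}{A},$$

which sum to at most 3. Call a row good if $a_R\ge A\pi_R/6$. The other rows contribute at most $A/2$ to $A$, so the good rows have total weight at least $1/2$.

Draw a good row with probability proportional to $\pi_R$, and set $\widehat u(s,a)=U(R;s,a)/(\pi_R\mu_i(s))$. Then $\mu_i(\widehat u^R)=a_R/\pi_R\ge A/6$ and $\mu_i((\widehat u^x)^2)\le\|U_R\|_*^2/\pi_R^2\le\lambda^2$. Each row is drawn with probability at most $2\pi_R$, so (12) gives the last inequality in (11). □

*5.2. The Learning Time of a Given System.* We can now bound the learning time from both sides.

**Theorem 2.** *Fix rule sets and marginals as above, and consider all environments with these marginals.*

*(a) For every $\varepsilon$ there is an $\varepsilon$-accurate protocol, with a single round of messages at the end, such that*

$$T\le\frac{C\,\Gamma^2\log(2|\mathcal R|)\log^4(2M)}{\varepsilon^2},\qquad B\le C|\mathcal R|\log\frac{2M}{\varepsilon}.$$

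*(b) Suppose $\Gamma\ge C$. There is $c_0>0$, depending on the rule sets and marginals, such that for $\varepsilon\le c_0$, every $\varepsilon$-accurate protocol with $B\le c_0/\varepsilon^2$ has*

$$T\ge c\,\Gamma^2/\varepsilon^2.$$

*Proof.* (a) Put $L=\lceil(n/2)\log_2M\rceil$. For $0\le\ell\le L$, let $X_i^\ell+Y_i^\ell$ attain $g_i(2^\ell)$, and let $X_i^{L+1}=\mathbf R_i$. Set $Z_i^\ell=(X_i^\ell)^\circ$. The matrix $\mathbf R_i-Z_i^\ell$ is $Y_i^\ell$ minus its average over $a$. Therefore

$$\|\mathbf R_i-Z_i^\ell\|_{\mu_i}\le2^{-\ell}g_i(2^\ell)\qquad(0\le\ell\le L).$$

By multilinearity of (4),

$$V=V[Z_1^0,\dots,Z_n^0]+\sum_{\ell=1}^{L+1}\sum_{i=1}^nV\big[Z_1^\ell,\dots,Z_{i-1}^\ell,\;Z_i^\ell-Z_i^{\ell-1},\;Z_{i+1}^{\ell-1},\dots,Z_n^{\ell-1}\big].\tag{13}$$

There are $N\le C\log(2M)$ terms. Assign term $(\ell,i)$ to site $i$, and the first term to site 1. The assigned site represents its matrix $D$ by Lemma 1(a). Every other site applies Lemma 1(b) to the relevant $X_j$. The assigned site can compute the statistic (4), whose second moment is at most

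$$K\|D\|_{\mu_i}^2\prod_{j\ne i}\big(1+2\pi K^2\gamma(X_j)^2\big).\tag{14}$$

There are three cases.

- For the first term, $\|D\|_{\mu_1}\le2$ and $\gamma(X_j)\le1$.
- For $1\le\ell\le L$, $\|D\|_{\mu_i}\le3\cdot2^{-\ell}g_i(2^\ell)$ and $\gamma(X_j)\le g_j(2^\ell)$.
- For $\ell=L+1$, $\|D\|_{\mu_i}\le2^{-L}\sqrt M$ and $\gamma(X_j)\le\sqrt M$.

By (9) and (10), the quantity (14) is at most $C\Gamma^2$ in each case. Spend $C\Gamma^2N^2\log(2|\mathcal R|N)/\varepsilon^2$ intervals on each term. With probability at least $0.9$, all terms are then estimated within $\varepsilon/(4N)$ for all joint rules.

Every term has magnitude at most $C\Gamma$, so the estimates may be clipped to that range. For each joint rule, each site writes the sum of its estimates to precision $\varepsilon/(4n)$. This takes $C|\mathcal R|\log(2M/\varepsilon)$ bits. The board then determines $V$ on $\mathcal R$ within $\varepsilon/2$, and the sites output a common maximizer.

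(b) Choose $\lambda\ge1$ such that $G=\prod_ig_i(\lambda)\ge\lambda\Gamma/2$. Draw independent pairs $(R_i,\widehat u_i)$ from Lemma 2. Let $\Lambda\ge\sqrt2$ bound all possible values of all $|\widehat u_i|$. The functions $u_i=\widehat u_i/\Lambda$ satisfy (6) with

$$\rho=2/\Lambda^2,\qquad v=\lambda^2/\Lambda^2,\qquad\zeta=2.$$

Set $\delta=2\varepsilon(6\Lambda)^n/G$. By (11), $V^*\ge V(R_1,\dots,R_n)\ge2\varepsilon$. Moreover,

$$\delta^2v\rho^{n-1}T\le C\varepsilon^2T/\Gamma^2,\qquad10\delta\rho^{n/2}\le C\varepsilon/G.$$

The last quantity is less than $\varepsilon$ once $\Gamma$ is large enough. The first and third conditions of (7) hold when $c_0$ is small enough. If $T\le c\Gamma^2/\varepsilon^2$, the second holds too, and Proposition 2 contradicts $\varepsilon$-accuracy. □

Thus, for a fixed system with $\Gamma\ge C$ and $\varepsilon\to0$, one final exchange of $O(\log(1/\varepsilon))$ bits is as good as any interactive exchange of $o(\varepsilon^{-2})$ bits, up to the stated logarithms.

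## 6. Examples

*Example 1 (threshold rules).* Let the local states be ordered, and let each rule use one algorithm below a threshold and another above it. Each side of a threshold is a disjoint union of $O(\log 2M)$ dyadic intervals, and each state lies in $O(\log 2M)$ dyadic intervals. This standard factorization gives $\gamma(\mathbf R_i)\le C\log(2M)$. By Proposition 1, $C\log^{2n-1}(2M)/\varepsilon^2$ intervals suffice with no messages, although each site has on the order of $M$ rules.

*Example 2 (uncorrelated rules).* Let site $i$ have $h_i$ rules that use algorithms 1 and 2 according to sign patterns $\chi_\theta$ orthonormal under $\mu_i$. Suppose $X+Y=\mathbf R_i$. In row $\theta$, correlate the difference of the entries for algorithms 1 and 2 with $\chi_\theta$, and average over $\theta$. Bessel's inequality and the Cauchy–Schwarz inequality give

$$1\le2\gamma(X)/\sqrt{h_i}+\sqrt2\,\|Y\|_{\mu_i}.$$

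Hence $g_i(\lambda)$ is within a factor 2 of $\min\{\lambda,\sqrt{h_i}\}$, and

$$\Gamma^2=\Theta\Big(\prod_ih_i\Big/\max_ih_i\Big).$$

The size of the largest rule set enters only through a logarithm. The sizes of all the others multiply.

*Example 3 (rare exceptions).* Let $n=2$, and let each local state be a uniform point of a projective plane of order $q$. Each line defines a rule that uses algorithm 1 on the line and algorithm 2 elsewhere. All singular values of the incidence matrix are at least $\sqrt q$. The factorization norm of a square matrix is at least its average singular value, so $\gamma(\mathbf R_i)\ge\sqrt q$. With both sites silent, the bound (5) is therefore at least $q/\varepsilon^2$.

Subtracting the constant rule "use algorithm 2" gives $g_i(\lambda)\le1+\lambda\sqrt{2/q}$ and $\gamma(\mathbf R_i)\le C\sqrt q$. With (10), this yields $\Gamma\le C$. Theorem 2(a) then gives a learning time polylogarithmic in $q$. So the index cannot be replaced by a product of factorization norms.

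## 7. Conclusions

We determined, up to logarithmic factors, the worst-case tradeoff between learning time and communication for decomposed rules with independent intervals and accuracy $\varepsilon\le c/\log H$. Until the budget is nearly enough to pool the relevant observations, messages save at most a logarithmic factor. For a given system at high accuracy, the index $\Gamma$ measures the cost of relying on summaries. A designer who cannot pool observations should therefore choose rule sets with small $\Gamma$, such as threshold rules.

The lower bounds also apply to any class of Markov models that contains these environments and has the same information structure. The upper bounds do not cover states whose dynamics depend on the chosen algorithms, and the protocols enumerate the joint rules. The factor $\log|\mathcal R|$ in Theorem 2 can be substantial: it is of order $M$ when all local maps are allowed. We have also not determined the bit threshold for each individual system. These are the main questions left for future work.

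## Appendix

## Proof of Proposition 2

*A.1. Auxiliary Laws.* We may assume $\delta\le3^{-n}/2$. Let $\omega$ collect the shared coins, the functions $u_i$, and the entire utility sequence. Under the *null law* $P_0$, the utilities are uniform signs, the states have laws $\mu_i$, and the coins, functions, utilities, and states are mutually independent.

Given $\omega$, the final board $\Pi$ is a function of the states that does not involve the $u_i$. It takes at most $2^B$ values. Each written bit constrains only the writer's states. Hence, given $\omega$, the state arrays producing a particular board form a Cartesian product of $n$ sets of local state sequences. Under $P_0$, the $n$ sequences are therefore independent given $(\omega,\Pi)$.

Let $x_{i,t}$ be the local map applied by site $i$ in interval $t$, and let $x_{i,T+1}$ be its output. Put

$$b_{i,t}=u_i^{x_{i,t}}(s_{i,t}),\qquad m_{i,t}=\mu_i\big(u_i^{x_{i,t}}\big).$$

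The true law $P$ has density $\prod_t(1+\delta Q_t\prod_ib_{i,t})$ with respect to $P_0$. Expanding $b=m+(b-m)$ gives $Q_t\prod_ib_{i,t}=\Psi_t+\Phi_t$, where

$$\begin{aligned}\Psi_t&=Q_t\Big[\prod_im_{i,t}+\sum_i(b_{i,t}-m_{i,t})\prod_{j\ne i}m_{j,t}\Big],\\ \Phi_t&=Q_t\sum_{|J|\ge2}\ \prod_{i\in J}(b_{i,t}-m_{i,t})\prod_{j\notin J}m_{j,t},\end{aligned}\tag{A.1}$$

and $J$ ranges over sets of sites. The time limit will control $\Psi_t$, and the budget will control $\Phi_t$.

Let $\nu_{i,t}$ be the $P_0$-law of $s_{i,t}$ given $\omega$, the *final* board $\Pi$, and the earlier states of site $i$. Define

$$\kappa_{i,t}=\nu_{i,t}\big(u_i^{x_{i,t}}\big)-m_{i,t},\qquad\widetilde\Phi_t=Q_t\sum_{|J|\ge2}\ \prod_{i\in J}(b_{i,t}-m_{i,t}-\kappa_{i,t})\prod_{j\notin J}m_{j,t}.\tag{A.2}$$

Given $(\omega,\Pi)$, each of $x_{i,t},m_{i,t},\nu_{i,t},\kappa_{i,t}$ is a function of the earlier states of site $i$ alone. Set

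$$\frac{dP^\pm}{dP_0}=\prod_t(1\pm\delta\Phi_t),\qquad\frac{d\widetilde P^\pm}{dP_0}=\prod_t(1\pm\delta\widetilde\Phi_t).\tag{A.3}$$

Since $|\Phi_t|,|\widetilde\Phi_t|\le3^n$, all factors are at least $1/2$. The measures $P^\pm$ are probability laws because $\Phi_t$ has null mean zero given $\omega$ and the earlier states.

Every summand of $\widetilde\Phi_t$ has at least two factors, from different sites, that are centered under $\bigotimes_i\nu_{i,t}$. This has three consequences.

1. The measures $\widetilde P^\pm$ are probability laws, and under them $(\omega,\Pi)$ has its null law.
2. Under $\widetilde P^\pm$, given $(\omega,\Pi)$ and all earlier states, $s_t$ has law $(1\pm\delta\widetilde\Phi_t)\bigotimes_i\nu_{i,t}$. The $i$th marginal of this law is $\nu_{i,t}$.
3. Under $\widetilde P^\pm$, the tuple $(\omega,\Pi,s_{i,1},\dots,s_{i,T})$ has its null law for each $i$.

We write $E_0$ and $\widetilde E^\pm$ for the corresponding expectations.

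*A.2. Near Independence of the Sites.*

**Lemma 3.** *Condition on $(\omega,\Pi)$ throughout, and let $\phi_i$ be a function of the state sequence of site $i$.*

*(a) If all $|\phi_i|\le1$, then for any two distinct sites $k,l$,*

$$\Big|\widetilde E^\pm\prod_i\phi_i-\prod_iE_0\phi_i\Big|\le C\delta\,\big(E_0\phi_k^2+E_0\phi_l^2\big).$$

*(b) If all $\phi_i\in[0,1]$, then $\widetilde E^+\prod_i\phi_i\le\prod_i(E_0\phi_i)^{1-\eta}$, where $\eta=C\delta\le1/2$.*

*Proof.* Put $F_{i,t}=E_0[\phi_i\mid s_{i,1},\dots,s_{i,t}]$. By consequence 2, each $F_{i,t}$ is a martingale under $\widetilde P^\pm$ for the filtration generated by all the states. Let $\sigma_{i,t}^2\le1$ be the conditional variance of its increment at time $t$.

(a) The conditional expected increment of $\prod_iF_{i,t}$ is

$$\pm\delta Q_t\sum_{|J|\ge2}\ \prod_{i\in J}\operatorname{Cov}_{\nu_{i,t}}(F_{i,t},b_{i,t})\prod_{j\notin J}m_{j,t}F_{j,t-1}.\tag{A.4}$$

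The covariance for site $i$ has magnitude at most $\sigma_{i,t}$. Put

$$A_{i,t}=\sigma_{i,t}+|F_{i,t-1}|\sum_j\sigma_{j,t}.$$

Each product in (A.4) has magnitude at most $A_{k,t}A_{l,t}$. Indeed, all its factors are bounded by one. If $k\in J$, retain the factor bounded by $\sigma_{k,t}$. Otherwise retain $F_{k,t-1}$ and one covariance indexed by $J\setminus\{k,l\}$. Do the same for $l$. Since $|J|\ge2$, the retained covariances can be chosen distinct.

It remains to show that $\widetilde E^\pm\sum_tA_{i,t}^2\le CE_0\phi_i^2$. Orthogonality of martingale increments gives $\widetilde E^\pm\sum_t\sigma_{i,t}^2\le E_0\phi_i^2$. Next let $N_t=\max_{\tau\le t}F_{i,\tau}^2$ and $N_{-1}=0$. Then

$$\sum_{t=1}^TF_{i,t-1}^2\sigma_{j,t}^2\le\sum_{\tau=0}^{T-1}(N_\tau-N_{\tau-1})\sum_{t>\tau}\sigma_{j,t}^2.$$

Given the states through time $\tau$, the inner sum has expectation at most one, because $|\phi_j|\le1$. The whole expression thus has expectation at most $\widetilde E^\pm N_T\le4E_0\phi_i^2$, by Doob's inequality. Summing (A.4) over $t$ proves (a).

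(b) We show that $\prod_iF_{i,t}^{1-\eta}$ is a supermartingale under $\widetilde P^+$. This suffices because $\phi_i\le\phi_i^{1-\eta}$.

A nonnegative martingale stays at zero once it reaches zero, so assume that all $F_{i,t-1}>0$. Put $y_i=F_{i,t}/F_{i,t-1}$, and write $E$ for expectation under $\bigotimes_i\nu_{i,t}$. Then $Ey_i=1$. Let $\Delta_i=E|y_i-1|\le2$ and $\Delta=\max_i\Delta_i$.

Applying the Cauchy–Schwarz inequality to $|\sqrt{y_i}-1|(\sqrt{y_i}+1)$ gives $(E\sqrt{y_i})^2\le1-\Delta_i^2/4$. Hölder's inequality then gives

$$Ey_i^{1-\eta}\le(E\sqrt{y_i})^{2\eta}\le1-\eta\Delta_i^2/4.$$

Also $|y_i^{1-\eta}-1|\le|y_i-1|$, so $|\operatorname{Cov}(y_i^{1-\eta},b_{i,t})|\le2\Delta_i$. Expanding as in (A.4), and using that every summand contains at least two covariances,

$$E\Big[(1+\delta\widetilde\Phi_t)\prod_iy_i^{1-\eta}\Big]\le1-\eta\Delta^2/4+C'\delta\Delta^2.$$

This is at most one for $\eta=4C'\delta$. □

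*A.3. The Cost of Conditioning on the Board.*

**Lemma 4.** $\mathrm{KL}(\widetilde P^+\|P^+)\le C\delta^2\zeta B$.

*Proof.* Given $(\omega,\Pi)$ and the earlier states, again write $E$ for expectation under $\bigotimes_i\nu_{i,t}$. Then $E\widetilde\Phi_t=0$, $|\widetilde\Phi_t-\Phi_t|\le C\sum_i|\kappa_{i,t}|$, and

$$G_t:=E\Phi_t=Q_t\sum_{|J|\ge2}\ \prod_{i\in J}\kappa_{i,t}\prod_{j\notin J}m_{j,t}.$$

The inequality $y\log(y/z)\le(y-z)+(y-z)^2/z$ yields

$$E\Big[(1\pm\delta\widetilde\Phi_t)\log\frac{1\pm\delta\widetilde\Phi_t}{1\pm\delta\Phi_t}\Big]\le\mp\delta G_t+C\delta^2\sum_i\kappa_{i,t}^2.$$

Take expectations under $\widetilde P^\pm$, sum over $t$, and add the results for the two signs. Since $\widetilde E^\pm\kappa_{i,t}^2=E_0\kappa_{i,t}^2$ by consequence 3,

$$\mathrm{KL}(\widetilde P^+\|P^+)+\mathrm{KL}(\widetilde P^-\|P^-)\le\delta\sum_t\big(\widetilde E^-G_t-\widetilde E^+G_t\big)+C\delta^2\sum_{i,t}E_0\kappa_{i,t}^2.\tag{A.5}$$

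Given $(\omega,\Pi)$, each summand of $G_t$ is a fixed sign times a product of local functions bounded by 2. Rescale these functions and apply Lemma 3(a) with $k,l\in J$. The product of null expectations is the same for both signs, and so is the law of $(\omega,\Pi)$. Therefore

$$|\widetilde E^-G_t-\widetilde E^+G_t|\le C\delta\sum_iE_0\kappa_{i,t}^2.$$

Both divergences in (A.5) are nonnegative, so each is at most $C\delta^2\sum_{i,t}E_0\kappa_{i,t}^2$.

Under $P_0$, the pair $(\nu_{i,t},x_{i,t})$ is independent of $u_i$. The third condition of (6) thus gives

$$\sum_{i,t}E_0\kappa_{i,t}^2\le\zeta\sum_{i,t}E_0\mathrm{KL}(\nu_{i,t}\|\mu_i)=\zeta E_0\log\prod_{i,t}\frac{\nu_{i,t}(s_{i,t})}{\mu_i(s_{i,t})}.$$

The product is the conditional probability of the state array given $(\omega,\Pi)$, divided by its unconditional probability. It equals $1/P_0(\Pi\mid\omega)$. The last expectation is therefore the conditional entropy of the board, which is at most $B\log2$. □

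*A.4. Completion of the Proof.* For any $t\le T+1$, the quantity $E_0[m_{j,t}^2\mid\omega,\Pi]$ depends on the hidden functions only through $u_j$. By (6), its average over $u_j$ is at most $\rho$. Under $P_0$, the $u_j$ are independent of each other and of the coins, utilities, and board. Lemma 3(b) and Jensen's inequality therefore give, for every set $J$ of sites,

$$\widetilde E^+\prod_{j\in J}m_{j,t}^2\le\rho^{(1-\eta)|J|}\le2\rho^{|J|}.\tag{A.6}$$

The last step uses the first condition of (7).

Define

$$D_t=\delta^2v\sum_{\tau\le t}\sum_i\prod_{j\ne i}m_{j,\tau}^2,\qquad\mathcal E=\big\{D_T\le10^{-4},\ V(x)\le10\delta\rho^{n/2}\big\}.$$

Here $V(x)=\delta\prod_im_{i,T+1}$. By (A.6), $\widetilde E^+V(x)^2\le2\delta^2\rho^n$ and $\widetilde E^+D_T\le2n\delta^2v\rho^{n-1}T$. If the constant in (7) is small enough, Markov's inequality gives $\widetilde P^+(\mathcal E)\ge0.97$. Lemma 4 and Pinsker's inequality then give $P^+(\mathcal E)\ge0.96$.

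It remains to restore $\Psi_t$. Let $\mathcal F_t$ be generated by the coins, the hidden functions, and the states and utilities through interval $t$. The variables $m_{i,t}$ and $D_t$ are $\mathcal F_{t-1}$-measurable. The terms of $\Psi_t$ are conditionally orthogonal under $P_0$, so

$$\delta^2E_0[\Psi_t^2\mid\mathcal F_{t-1}]\le\delta^2\sum_iE_0[b_{i,t}^2\mid\mathcal F_{t-1}]\prod_{j\ne i}m_{j,t}^2\le D_t-D_{t-1}.$$

Let $P'$ have density

$$\prod_t\big(1+\delta\Phi_t+\delta\Psi_t1\{D_t\le10^{-4}\}\big)$$

with respect to $P_0$. Each factor is at least $1/2$ and has null conditional mean one given $\mathcal F_{t-1}$. Apply the chain rule, bounding each conditional relative entropy by the chi-square divergence:

$$\mathrm{KL}(P^+\|P')\le2\,E_{P^+}\sum_t(D_t-D_{t-1})1\{D_t\le10^{-4}\}\le2\cdot10^{-4}.$$

Thus $P'(\mathcal E)\ge0.95$. The densities of $P'$ and $P$ coincide on $\{D_T\le10^{-4}\}$, so $P(\mathcal E)\ge0.95$. □
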